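# Reasoning with Qualitative Preferences under Arbitrary Relative Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among alternatives with several attributes calls for a dominance relation that is both transitive and easy to test. Santhanam, Basu and Honavar defined such a relation from unconditional, partially ordered intra-attribute preferences and a relative importance relation on the attributes. They proved that it is a strict partial order when importance is an interval order, and that it can otherwise be intransitive.

We remove the restriction on importance by determining the transitive closure of their relation. For every irreflexive importance relation, including intransitive and cyclic ones, we give a sound and complete test for the closure. Given the lengths of longest chains in the attribute domains, the test runs in time linear in the size of the importance graph. It yields a tractable strict partial order that equals the original relation when importance is an interval order, and is the least transitive extension of that relation when importance is acyclic.

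We also obtain sharp bounds on the number of dominance steps that the closure needs under partially ordered and acyclic importance. For acyclic importance and finite totally ordered domains, we show that the closure is Pareto dominance after an explicit linear change of coordinates. In contrast, under TCP-net semantics dominance is NP-hard even with unconditional preferences and at most three values per attribute.

## 1. Introduction

Many decision problems require us to compare alternatives, such as compositions of services, on the basis of qualitative statements. Two kinds of statement are common. *Intra-attribute preferences* order the values of one attribute. *Relative importance* says that a gain on one attribute outweighs any loss on another.

Santhanam, Basu and Honavar (2011) combine these statements into a dominance relation $\succ_d$. One alternative dominates another if it is better on some *witness* attribute and at least as good on every attribute that is not less important than the witness. Their main theorem states that $\succ_d$ is a strict partial order if the intra-attribute preferences are strict partial orders and importance is an interval order. They also show that, among partial orders, the interval order condition is necessary.

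A user whose statements violate this condition, but whose preferences are transitive, is still committed to everything that follows from a sequence of dominance steps. We show how to compute these consequences exactly.

### 1.1 Illustrative Example

A customer compares deployments by security $S\in\{0,1\}$, availability $A\in\{0,1,2\}$ and price rating $P\in\{0,1\}$, with larger values preferred. She states $S\rhd A$ and $A\rhd P$, where $\rhd$ means "is more important than". She does not state $S\rhd P$. Let $U=(1,0,0)$ and $V=(0,1,1)$. Then

$$U\succ_d(0,2,0)\succ_d V,\qquad\text{but}\qquad U\not\succ_d V.$$

Thus her statements imply that $U$ is preferred to $V$, although no single witness shows it.

Now remove the availability level 2, which occurs in neither $U$ nor $V$. We will see that no sequence of steps then leads from $U$ to $V$. Hence comparing $U$ and $V$ attribute by attribute cannot settle the question. Adding $S\rhd P$ does not settle it either, because that makes $U$ dominate $V$ in both cases.

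If a second stakeholder adds $P\rhd S$, the importance relation becomes cyclic.

### 1.2 Problem Statement for the Illustrative Example

The example raises two problems.

- Given any importance relation and two alternatives, decide whether a sequence of dominance steps leads from the first to the second.
- Determine how many steps may be needed.

### 1.3 Contributions

Throughout, preferences are unconditional, intra-attribute preferences are strict partial orders, and importance is irreflexive. Let $m$ be the number of attributes and $e$ the number of importance statements.

1. **Our main result (Theorems 4 and 6) is an exact test for the transitive closure of $\succ_d$, for every importance relation.** Given the chain lengths in the domains, it takes $O(m+e)$ arithmetic operations. These lengths are computable in polynomial time for explicit finite domains, and also for the exponentially large domains produced by worst-frontier aggregation.
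2. For partially ordered importance and nonempty intra-attribute preferences, we determine exactly how many steps are needed (Theorem 2). The interval order theorem and its converse are the one-step case. For acyclic importance and $m\ge2$, the sharp bound is $\binom m2$ (Theorem 5).
3. For acyclic importance and finite totally ordered domains, we represent the closure exactly by $m$ linear functions (Theorem 3).
4. We show that dominance in TCP-nets is NP-hard even with unconditional preferences, transitive importance and at most three values per attribute (Theorem 7).

### 1.4 Related Work

Besides the paper of Santhanam et al. (2011), the closest work is that of Wilson (2004). On finite domains, the closure studied here is the order entailed by a particular unconditional theory in Wilson's language. Wilson proved that acyclic, locally consistent theories are consistent, and gave a tractable lexicographic upper approximation of the entailed order.

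When importance is a partial order, that approximation is exact in our setting, and it is the priority operator studied by Andréka, Ryan and Schobbens (2002). We therefore regard tractability for partially ordered importance as known. Without transitivity the approximation is not exact, as the example above shows. We know of no earlier exact polynomial test for all acyclic importance relations, or for all cyclic ones. Section 6.3 gives further credits.

### 1.5 Organization

Section 2 fixes notation. Section 3 describes sequences of dominance steps by words and derives properties of the closure. Section 4 presents the algorithm, with proofs in Appendix A. Section 5 treats complexity, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Intra-attribute Preferences

The attributes are $1,\dots,m$. Attribute $k$ has a nonempty, possibly infinite domain $D_k$ with a strict partial order $\succ_k$. We write $x\succeq_k y$ if $x=y$ or $x\succ_k y$. A *valuation* is a tuple $U=(U_1,\dots,U_m)\in\prod_kD_k$. In a compositional system, $D_k$ is the set of aggregated values (see Section 5.2).

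**Definition 1** (Chain Lengths). *Let $\ell_k(x,y)$ be the supremum of the lengths $t\ge0$ of chains $x=z_0\succ_k\dots\succ_k z_t=y$. It is $-\infty$ if $x\not\succeq_k y$. Put*

$$a_k(x)=\sup_y\ell_k(x,y),\qquad b_k(y)=\sup_x\ell_k(x,y),\qquad h_k=\sup_{x,y}\ell_k(x,y).$$

When a pair $(U,V)$ is fixed, we abbreviate $\ell_k=\ell_k(U_k,V_k)$, $a_k=a_k(U_k)$ and $b_k=b_k(V_k)$. Note that $\ell_k\le\min(a_k,b_k)$.

### 2.2 Relative Importance and Dominance

Relative importance is an irreflexive relation $\rhd$ on the attributes. We view it as a directed graph with an arc from $i$ to $k$ when $i\rhd k$.

**Definition 2** (Dominance). *$U\succ_dV$ with witness $i$ if $U_i\succ_iV_i$, and $U_k\succeq_kV_k$ for every $k$ such that $i\rhd k$ does not hold.*

For asymmetric $\rhd$, this is Definition 11 of Santhanam et al. (2011). For other relations, their formula amounts to Definition 2 applied to the asymmetric part of $\rhd$, so that reading is covered too.

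An attribute is *inert* if $\succ_k$ is empty, that is, if $h_k=0$. An inert attribute is never a witness, so deleting its outgoing arcs does not change $\succ_d$. **We assume throughout that these arcs have been deleted.**

**Definition 3** (Entailed Dominance). *Let $\succ_d^+$ be the transitive closure of $\succ_d$ on $\prod_kD_k$. Write $U\succeq^*V$ if $U=V$ or $U\succ_d^+V$. Write $U\succ^*V$ if $U\succeq^*V$ and $V\not\succeq^*U$.*

As the strict part of a preorder, $\succ^*$ is always a strict partial order. The difficulty lies in deciding it.

## 3. Preference Formalism

We first show that a sequence of steps can be described by its witnesses alone. Fix a pair $(U,V)$.

### 3.1 Witness Words

Let $w=w_1\cdots w_t$ be a word whose letters are attributes. A position $p$ is a *reset* of $k$ if $w_p\rhd k$. If there are $r$ resets of $k$, they divide the remaining positions into $r+1$ possibly empty *blocks*.

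**Definition 4** (Admissible Word). *The word $w$ is admissible for $k$ if one of the following holds.*

- *It has no reset of $k$, and the number of copies of $k$ is at most $\ell_k$. In particular, $U_k\succeq_kV_k$.*
- *It has a reset of $k$, and there are at most $a_k$ copies of $k$ in the first block, at most $b_k$ in the last block, and at most $h_k$ in each other block.*

*The word is admissible if it is admissible for every attribute.*

**Proposition 1** (Words and Steps). *A nonempty word $w$ is the sequence of witnesses of some sequence $U=Z^0\succ_d\dots\succ_dZ^t=V$ if and only if it is admissible. Consequently, $U\succeq^*V$ if and only if some word, possibly empty, is admissible.*

*Proof.* Once the witnesses are fixed, the conditions on different coordinates are independent. At position $p$, coordinate $k$ must decrease strictly if $w_p=k$, is unconstrained if $w_p\rhd k$, and must decrease weakly otherwise. The bounds in Definition 4 are therefore necessary.

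Conversely, suppose that $w$ is admissible for $k$ and has a reset of $k$. For a block with $c$ copies of $k$, choose a chain of length exactly $c$. Choose it to start at $U_k$ for the first block and to end at $V_k$ for the last. Such chains are obtained by truncating longer ones. Move down the chain at each copy of $k$, and jump to the next chain at each reset.

Suppose next that $w$ has no reset of $k$ and has $c$ copies of $k$. If $c\ge1$, take a chain from $U_k$ to $V_k$ of length at least $c$, and delete interior elements until its length is $c$. If $c=0$, move from $U_k$ to $V_k$ at the first position.

Finally, the empty word is admissible exactly when $U_k\succeq_kV_k$ for all $k$. This holds if $U=V$, and it implies $U=V$ or $U\succ_dV$. □

**Definition 5** (Capacity). *With the convention $0\cdot\infty=0$, put*

$$F_k(0)=\ell_k,\qquad F_k(r)=a_k+b_k+(r-1)h_k\quad(r\ge1).$$

The function $F_k$ is nondecreasing. For $r\ge1$ we have $F_k(r)\ge0$, and $F_k(r)\ge r-1$ unless $k$ is inert.

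**Proposition 2** (Counting and Insertion).

*(a) If an admissible word has $n_j$ copies of each letter $j$, then $n_k\le F_k\big(\sum_{j\rhd k}n_j\big)$ for every $k$.*

*(b) Suppose that a word has no copy of $k$ and at least $r$ resets of $k$. For any integer $c$ with $0\le c\le F_k(r)$, we can insert $c$ copies of $k$ to obtain a word admissible for $k$. This can affect admissibility for another attribute $j$ only if $c>0$ and $k\rhd j$.*

*Proof.* The capacity is the sum of the bounds on the blocks. For (a), add these bounds. For (b), distribute the copies among the blocks within these bounds. Admissibility for $j$ depends only on the subsequence formed by the copies and resets of $j$. □

### 3.2 Properties of $\succ^*$

The next theorem says when passing to the strict part loses nothing. For finite domains, its "if" direction is an instance of Wilson's (2004) consistency result.

In the proofs we fix values $p_k\succ_kq_k$ for each non-inert $k$, and any value $q_k$ for each inert $k$. For a set $J$ of non-inert attributes, $Z[J]$ denotes the valuation with value $p_k$ for $k\in J$ and $q_k$ elsewhere.

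**Theorem 1** (Consistency). *The relation $\succ_d^+$ is irreflexive if and only if $\rhd$ is acyclic. In that case $\succ^*$ equals $\succ_d^+$ and is the least strict partial order containing $\succ_d$.*

*Proof.* Suppose that $\rhd$ is acyclic and $U\succ_d^+U$. Some letter $k$ occurring in the witness word has no reset. It can then occur at most $\ell_k(U_k,U_k)=0$ times, a contradiction.

Conversely, the attributes on a cycle are not inert, and $Z[\{i\}]\succ_dZ[\{k\}]$ for each arc $i\rhd k$ of the cycle. This gives a cycle of valuations. The last assertion follows from Definition 3. □

### 3.3 Role of the Interval Order Restriction

**Definition 6** (Depth). *The depth $\tau$ is the least $t\ge1$ such that every pair in $\succ_d^+$ is joined by a nonempty sequence of at most $t$ steps.*

Thus $\succ_d$ is transitive exactly when $\tau=1$.

For a strict partial order $\rhd$, let $\nu$ be the largest number of pairs $x_i\rhd y_i$ on distinct attributes with no other comparabilities among those attributes. Interval orders are exactly the strict partial orders with $\nu\le1$ (Fishburn, 1985).

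**Theorem 2** (Depth for Partial Orders). *If $\rhd$ is a strict partial order and no attribute is inert, then $\tau=\max(1,\nu)$.*

*Proof.* Let $w$ be admissible for $(U,V)$. Let $M$ be the set of $\rhd$-maximal elements among the letters of $w$, and let $B=\{k:U_k\not\succeq_kV_k\}$. We use two facts.

1. Each $j\in M$ has no reset, so $U_j\succ_jV_j$.
2. Each $k\in B$ has a reset, so by transitivity it lies below a member of $M$.

*Upper bound.* Choose an inclusion-minimal set $\{x_1,\dots,x_s\}\subseteq M$ such that every member of $B$ lies below some $x_i$. The word $x_1\cdots x_s$ is admissible. Indeed, the $x_i$ have no resets and satisfy $\ell_{x_i}\ge1$, and every member of $B$ has a reset.

By minimality, for each $i$ some $y_i\in B$ lies below $x_i$ and below no other $x_j$. The $x_i$ form an antichain, so these $2s$ attributes are distinct and no $y_i$ is above an $x_j$. Also, $y_i\rhd y_j$ with $i\ne j$ would imply $x_i\rhd y_j$. Hence $s\le\nu$. If $s=0$ and $U\ne V$, one step suffices.

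*Lower bound.* Suppose $\nu\ge1$, and take $\nu$ pairs as in its definition. Put $U=Z[\{x_1,\dots,x_\nu\}]$ and $V=Z[\{y_1,\dots,y_\nu\}]$. The word $x_1\cdots x_\nu$ is admissible. For any admissible word, fact 1 gives $M\subseteq\{x_1,\dots,x_\nu\}$, and fact 2 then forces equality. So its length is at least $\nu$. □

The case $\tau=1$ recovers the interval order theorem of Santhanam et al. (2011) together with its converse.

### 3.4 Additional Properties for Totally Ordered Domains

**Theorem 3** (Pareto Representation). *Let $\rhd$ be acyclic, and let each $D_k$ be a finite set $\{0,\dots,h_k\}$ with larger values preferred. Define linear functions in topological order by*

$$\phi_k(U)=U_k+h_k\sum_{j\rhd k}\phi_j(U).$$

*Then $U\succeq^*V$ if and only if $\phi_k(U)\ge\phi_k(V)$ for all $k$.*

*Proof.* Here $a_k=U_k$ and $b_k=h_k-V_k$. Hence $F_k(r)\le U_k-V_k+rh_k$, with equality whenever the right side is nonnegative. The differences $g_k=\phi_k(U)-\phi_k(V)$ satisfy

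$$g_k=U_k-V_k+h_k\sum_{j\rhd k}g_j.$$

If an admissible word has letter counts $n_k$, then Proposition 2(a) and induction give $0\le n_k\le g_k$.

Conversely, if all $g_k\ge0$, then $g_k=F_k(\sum_{j\rhd k}g_j)$. Starting from the empty word, insert $g_k$ copies of each $k$ in topological order by Proposition 2(b). The result is admissible. □

***Example.*** In Section 1.1, with $S\rhd A$ and $A\rhd P$, we get $\phi(U)=(1,2,2)$ and $\phi(V)=(0,1,2)$, so $U\succ^*V$. Without availability level 2, we get $\phi(U)=(1,1,1)$ and $\phi(V)=(0,1,2)$, so the two are incomparable. ◇

## 4. An Algorithm for Testing Entailed Dominance

We now return to arbitrary domains and arbitrary importance. The algorithm visits the strongly connected components of $\rhd$ in topological order, more important components first. For each attribute $k$, it computes a number $f_k$ of steps for which $k$ can serve as witness.

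### 4.1 Cyclic Components

Call a component $C$ *cyclic* if $|C|\ge2$. Its members are not inert. A *feeder* of $C$ is an attribute outside $C$ with an arc into $C$. Put

$$T=|\{k\in C:a_k\ge1\}|,\qquad H=|\{k\in C:b_k\ge1\}|.$$

Let $\sigma\in\{0,1,2\}$ count how many of the two numbers $T,H$ are zero. Intuitively, if $T=0$ then a feeder is needed to start any activity in $C$, and if $H=0$ then a feeder is needed to finish it.

Call $C$ *plain* if every $k\in C$ has $h_k=1$ and exactly one out-neighbor in $C$. A plain component is a directed cycle without chords.

**Proposition 3** (Circulation). *Let $C$ be cyclic, and let $w$ contain no letter of $C$. For the successive positions $p$ of $w$ occupied by feeders, let $E_1,\dots,E_s$ be the sets $\{k\in C:w_p\rhd k\}$. Suppose that $s\ge\sigma$, and that either $C$ is not plain or $T+H+\sum_i|E_i|\ge|C|$. Then letters of $C$ can be inserted into $w$ so that the result is admissible for every $k\in C$ and contains each $k\in C$ at least $m$ times.* (The proof is in Appendix A.)

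### 4.2 A Sound and Complete Algorithm

Let $\mu_k$ be the number of attributes that remain to be handled after $k$. The algorithm uses one subroutine.

> **Settle$(k,\kappa)$.** Let $r=\sum_{j\rhd k}f_j$. If $F_k(r)<0$, stop and **reject**. Otherwise set $f_k\leftarrow\min(F_k(r),\kappa)$.

---

**Algorithm 1** TestDominance$(U,V)$

1. Set $f_k\leftarrow0$ for all $k$.
2. For each component $C$ in topological order, do the following. If $C=\{k\}$, call Settle$(k,\mu_k)$. Otherwise compute
   $$N=\sum_{j\text{ feeder of }C}f_j,\qquad \rho_k=\sum_{j\notin C,\ j\rhd k}f_j\quad(k\in C),\qquad R=\sum_{k\in C}\rho_k,$$
   and execute the first case that applies.
   - *Frozen:* $N<\sigma$. Call Settle$(k,0)$ for each $k\in C$.
   - *Open:* $C$ is not plain, or $T+H+R\ge|C|$. Set $f_k\leftarrow m$ for each $k\in C$.
   - *Cut:* otherwise. Write $C$ as $k_1\rhd\dots\rhd k_L\rhd k_1$, with indices modulo $L$. Put $\delta_i=a_{k_i}+b_{k_i}+\rho_{k_i}-1$, and choose $c\in\{1,\dots,L\}$ minimizing $\delta_1+\dots+\delta_c$. Call Settle$(k_i,\mu_{k_i})$ for $i=c+1,\dots,c+L-1$, and then Settle$(k_c,0)$.
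3. **Accept.**

---

**Theorem 4** (Soundness and Completeness of Algorithm 1). *For arbitrary strict partial orders $\succ_k$ and an arbitrary irreflexive relation $\rhd$, Algorithm 1 accepts if and only if $U\succeq^*V$.* (The proof is in Appendix A.)

***Example.*** Add $P\rhd S$ in Section 1.1. The single component is not plain, because $h_A=2$. It is open whenever $U$ is not the worst valuation and $V$ is not the best. So all valuations other than these two extremes are equivalent. Without availability level 2, the component is plain, and $U\succeq^*V$ holds exactly when $U$ has at least as many ones as $V$. ◇

The algorithm also bounds the number of steps needed to justify a comparison.

**Theorem 5** (Depth for Acyclic Importance). *If $\rhd$ is acyclic and $m\ge2$, then $\tau\le\binom m2$. For every $m\ge2$, equality holds for some acyclic $\rhd$ and finite totally ordered domains.* (The proof is in Appendix A.)

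## 5. Complexity

### 5.1 Complexity of Dominance Testing

We can now state the main result in full.

**Theorem 6** (Tractable Dominance for Arbitrary Importance). *Let the $\succ_k$ be strict partial orders, and let $\rhd$ be any irreflexive relation with $e$ arcs. Given the chain lengths of Definition 1, truncated at $m$, both $\succeq^*$ and the strict partial order $\succ^*$ can be tested with $O(m+e)$ operations on integers of $O(\log m)$ bits. If $\rhd$ is acyclic, then $\succ^*$ is the least strict partial order containing $\succ_d$. If $\rhd$ is an interval order, then $\succ^*$ equals $\succ_d$.*

*Proof.* Truncating the chain lengths at $m$ does not affect the algorithm. Settle uses only $\min(F_k(r),\kappa)$ with $0\le\kappa<m$. The cyclic cases, which require $m\ge2$, only need to distinguish the values $0$, $1$ and "at least $2$".

The components and their topological order can be found in linear time (Tarjan, 1972). Each arc is then inspected a bounded number of times. Since $f_k\le m$, all finite numbers that arise have absolute value $O(m^3)$. By Theorem 4, one run tests $\succeq^*$ and two runs test $\succ^*$.

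The acyclic case is Theorem 1. For an interval order, $\succ_d$ is already a strict partial order (Santhanam et al., 2011, Theorem 1). □

For an explicit finite domain, the chain lengths are longest path lengths in an acyclic graph. They can be tabulated once in polynomial time.

### 5.2 Chain Lengths for Worst Frontiers

Under the worst-frontier aggregation of Santhanam et al. (2011), the value of a nonempty composition is a nonempty antichain of a finite partially ordered set $(D,\succ)$. Antichains are compared by the strict partial order

$$A\succ'B\iff\forall y\in B\ \exists x\in A:\ x\succ y.$$

There may be exponentially many antichains, but they need not be enumerated. Let $\ell,a,b,h$ be the chain lengths in $D$, and let primes denote those for antichains.

**Proposition 4** (Chains of Frontiers). *We have $h'=h$, $a'(A)=\max_{x\in A}a(x)$ and $b'(B)=\min_{y\in B}b(y)$. For $A\ne B$, let*

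$$\lambda=\min_{y\in B}\max_{x\in A}\ell(x,y).$$

*Then $\ell'(A,B)=\lambda$ if $\lambda\ge1$, and $\ell'(A,B)=-\infty$ otherwise.*

*Proof.* Suppose $A_0\succ'\dots\succ'A_t$. Tracing back from any $y\in A_t$ gives a chain of length $t$ in $D$ from a member of $A_0$ to $y$. This proves all the upper bounds. The bounds for $h'$ and $a'$ are attained by descending through singletons.

For $\ell'$, put $L_s=\{y:\max_{x\in A}\ell(x,y)=s\}$ for $s\ge0$. Each $L_s$ is an antichain, and $L_0=A$. If $y\in L_t$, then a longest chain from $A$ to $y$ passes through $L_0,\dots,L_t$ in turn. Hence, for $\lambda\ge1$,

$$A=L_0\succ'L_1\succ'\dots\succ'L_{\lambda-1}\succ'B.$$

Taking $A$ to be the set of maximal elements of $D$ attains the bound for $b'$ when that bound is positive. A bound of zero is attained trivially. □

Thus entailed dominance between such compositions can be tested in time polynomial in the size of the user's input.

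### 5.3 Complexity under TCP-net Semantics

In a TCP-net (Brafman, Domshlak, & Shimony, 2006), dominance is witnessed by a sequence of *flips*. With unconditional preferences, a worsening flip lowers one attribute $i$ and may raise *one* attribute $k$ with $i\rhd k$. Santhanam et al. (2011, Section 7.3.1) point to the lack of a polynomial algorithm for this semantics. For general partially ordered importance there is none, unless P = NP.

**Theorem 7** (Hardness of Single Trade-offs). *Deciding whether a sequence of flips leads from $U$ to $V$ is NP-hard, even when all preferences are unconditional, $\rhd$ is a strict partial order, and every domain is totally ordered with at most three values.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey & Johnson, 1979). Given $3q$ elements and a family of triples, the question is whether $q$ of the triples cover all the elements.

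Create binary attributes $s_1,\dots,s_q$, one binary attribute for each element, and attributes $A_G,B_G$ with domain $\{0,1,2\}$ for each triple $G$. Larger values are preferred. Importance is as follows.

- Each $s_i$ is more important than every element attribute and every $A_G$ and $B_G$.
- $A_G\rhd B_G$, and both are more important than the elements of $G$.

This is a strict partial order. Let $U$ be 1 on the $s_i$ and 0 elsewhere. Let $V$ be 1 on the elements and 0 elsewhere.

Suppose there is a cover, and let $G=\{x,y,z\}$ be its $i$th triple. Lower $s_i$ to 0 while raising $A_G$ to 2. Lower $A_G$ to 1 while raising $B_G$ to 2. Lower $B_G$ twice, raising $x$ and then $y$. Lower $A_G$ to 0 while raising $z$. Doing this for every $i$ produces $V$.

Conversely, consider a sequence from $U$ to $V$. No $s_i$ can be raised, so each is lowered at most once. Neither $A_G$ nor $B_G$ can be lowered until some $s_i$ has raised one of them. Every element must be raised. It is therefore either raised directly by an $s_i$, or lies in a triple $G$ for which an $s_i$ raised $A_G$ or $B_G$.

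Each $s_i$ thus accounts for at most one element or one triple. To account for $3q$ elements, the $s_i$ must select $q$ triples that cover them all. □

## 6. Summary and Discussion

### 6.1 Summary

The interval order condition marks the point at which one step stops being enough. Exact, efficient reasoning does not depend on it. Table 1 collects the results.

| $\rhd$ | $\succ_d^+$ | Depth | Remarks |
|---|---|---|---|
| interval order | equals $\succ_d$ | $1$ | Santhanam et al. (2011) |
| partial order | strict partial order | $\max(1,\nu)$ | Theorem 2 |
| acyclic | strict partial order | at most $\binom m2$, sharp | Theorems 1, 5 |
| cyclic | not irreflexive | not determined here | Theorem 1 |

Table 1: Results for $m\ge2$ attributes, none inert. The linear test of Theorem 6 applies in every row.

### 6.2 Discussion

*Most Preferred Compositions.* The algorithm ComposeAndFilter of Santhanam et al. (2011) needs only a testable strict partial order. It can therefore be used with $\succ^*$ for any importance relation. Under the hypotheses of Theorem 3, one can instead apply $\phi$ and run any algorithm for Pareto skylines.

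*Cycles.* When importance is cyclic, no strict partial order contains $\succ_d$. The relation $\succ^*$ gives up exactly those comparisons of $\succ_d$ that lie on a cycle of valuations.

*Limitations.* We do not treat conditional preferences. Theorem 7 also leaves open the complexity of TCP-net dominance when importance is an interval order.

### 6.3 Related Work

Santhanam, Basu and Honavar (2010b) compare $\succ_d$ with the unconditional versions of TCP-nets and their variants, and in other work (2010a) they test TCP-net dominance by model checking. With conditional statements, dominance is PSPACE-complete already for general CP-nets (Goldsmith, Lang, Truszczyński, & Wilson, 2008). Fargier and Mengin (2021) map the complexity of many related languages. Rauer, Basu and Honavar (2025) give a sufficient condition for consistency in Wilson's language.

Several of our tools have precedents. Deciding reachability through occurrence counts is in the spirit of Esparza's (1997) work on communication-free Petri nets. The choice of $c$ in the cut case is the prefix sum argument behind the cycle lemma (Dvoretzky & Motzkin, 1947). The rearrangement of marks in Appendix A is a standard argument for moving unlabeled pebbles. The functions $\phi_k$ resemble the penalties of Li, Vo and Kowalczyk (2011) and the ranks of Laing, Thwaites and Gosling (2019). Those give necessary conditions for CP-net dominance, whereas the condition in Theorem 3 is also sufficient.

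## Appendix A. Proofs of Propositions and Theorems in Section 4

**Proposition 3** [Circulation].

*Proof.* We scan $w$ from left to right and write new letters at the current point. We maintain a set $K\subseteq C$ of *marked* attributes, initially $\{k\in C:a_k\ge1\}$, under three rules.

- A mark may be discarded at any time.
- When a reset of $k$ is scanned or written, $k$ may be marked.
- The letter $k$ may be written only if $k$ is marked, and writing it removes the mark.

Under these rules, each block of $k$ contains at most one copy of $k$. The first block contains one only if $a_k\ge1$. The last block contains none if $k$ is marked at the end. Since $h_k\ge1$ on $C$, it suffices to achieve the following.

> (∗) Every $k\in C$ is reset at least once and written at least $m$ times, and every $k\in C$ with $b_k=0$ is marked at the end.

We will make one exception to the third rule, and justify it in Phase 2.

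*Rearrangements.* A *slide* writes a marked $j$ and marks one unmarked $k\in C$ with $j\rhd k$. Slides can turn $K$ into any $K'\subseteq C$ of the same size.

To see this, take $x\in K\setminus K'$, $y\in K'\setminus K$ and a simple directed path in $C$ from $x$ to $y$. Let $x=x_1,\dots,x_t$ be the marked vertices on the path, in order. Slide the mark on $x_t$ to $y$, then the mark on $x_{t-1}$ to $x_t$, and so on. The result is $(K\setminus\{x\})\cup\{y\}$. Repeat until $K=K'$.

*Tours.* Suppose $0<|K|<|C|$. For each $k\in C$ in turn, rearrange so that $k$ is unmarked, then marked, then unmarked. Such a *tour* resets and writes every member of $C$, and it preserves $|K|$.

*Phase 1: collecting marks.* Let $s'=s-1$ if $H=0$, and $s'=s$ otherwise. Since $s\ge\sigma$, we have $s'\ge0$, and $s'\ge1$ if $T=0$.

Scan the first $s'$ feeder positions. Just before the $i$th, rearrange so that $|K\cup E_i|=\min(|C|,|K|+|E_i|)$. On scanning it, mark all of $E_i$. After these positions, discard one mark if $K=C$. Now

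$$|K|=\min\Big(|C|-1,\ T+\sum_{i\le s'}|E_i|\Big)\ge1.$$

Put $Q=C\setminus E_s$ if $H=0$, and $Q=\{k\in C:b_k=0\}$ otherwise. In both cases $|Q|\le|C|-1$. If $C$ is plain, the hypothesis gives $|Q|\le T+\sum_{i\le s'}|E_i|$, and hence $|K|\ge|Q|$.

*Phase 2: gaining marks.* Perform one tour. If $C$ is not plain, increase $|K|$ to $|C|-1$ as follows. While $|K|\le|C|-2$, one of two cases applies.

*Case 1: some $u\in C$ has distinct out-neighbors $v,v'$ in $C$.* Rearrange so that $u$ is marked and $v,v'$ are not. Write $u$, and mark both $v$ and $v'$.

*Case 2: $C$ is a chordless cycle, and some $u\in C$ has $h_u\ge2$.* Since $|C|\ge|K|+2\ge3$, there are distinct $u\rhd v\rhd v'$ in $C$. Rearrange so that $u$ is marked and $v,v'$ are not. Write $u\,v\,u$, marking $v$, then $v'$, then $v$ again.

Both cases increase $|K|$ by one. The second $u$ in Case 2 is the exception to the rules, and it puts exactly two copies of $u$ into one block. That block is not the first, because a tour has been made. It is not the last, because another tour follows. As $h_u\ge2$, the bound on this block holds.

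*Phase 3: finishing.* Now $|Q|\le|K|$ and $0<|K|<|C|$. Perform $m$ tours, and rearrange so that $Q\subseteq K$. Scan the rest of $w$, marking $E_s$ at the last feeder position if $H=0$. This achieves (∗). □

**Theorem 4** [Soundness and Completeness of Algorithm 1].

*Proof.*

*Soundness.* Suppose that the algorithm accepts. Starting from the empty word, we maintain a word $w$ with three properties. It uses only handled attributes, it is admissible for each of them, and it contains at least $f_j$ copies of each handled $j$.

At a call Settle$(k,\kappa)$, the word has at least $\sum_{j\rhd k}f_j$ resets of $k$. Insert $f_k$ copies of $k$ by Proposition 2(b). An arc from $k$ to an already handled attribute can exist only if $k$ is in a frozen component or is the attribute $k_c$ of a cut component. In both situations $f_k=0$, so the earlier attributes are unaffected.

At an open component, the word satisfies $s\ge N\ge\sigma$ and $\sum_i|E_i|\ge R$. Apply Proposition 3. The inserted letters reset no attribute of an earlier component.

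The final word is admissible, so $U\succeq^*V$ by Proposition 1.

*Completeness.* Let $w$ be admissible, with $n_j$ copies of each $j$. We show that the algorithm never rejects and that every handled $j$ satisfies

$$f_j\ge\min(n_j,\mu_j).\tag{1}$$

**Claim.** A call Settle$(k,\kappa)$ does not reject, and establishes (1) for $k$, provided that:

- (i) every unhandled $j$ with $j\rhd k$ has $n_j=0$; and
- (ii) $\kappa=\mu_k$ or $n_k=0$.

To prove the claim, let $r=\sum_{j\rhd k}f_j$. If $f_j\ge n_j$ for all $j\rhd k$, then $F_k(r)\ge n_k\ge0$ by Proposition 2(a) and monotonicity.

Otherwise some $j\rhd k$ has $f_j<n_j$. By (i), this $j$ is handled. By (1), $r\ge f_j\ge\mu_j\ge\mu_k+1$. So $F_k(r)\ge0$. Moreover, either $F_k(r)\ge\mu_k$, or $k$ is inert and $n_k=0$.

In all cases $F_k(r)\ge\min(n_k,\mu_k)\ge0$, and the claim follows from (ii).

The claim deals with singleton components. Let $C$ be cyclic. The open case cannot reject, and it gives $f_k=m\ge\mu_k$.

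If some feeder $j$ has $f_j<n_j$, then $f_j\ge\mu_j\ge|C|\ge2$. This implies $N\ge\sigma$ and $R\ge|C|$, so $C$ is open. In the two remaining cases, therefore, **every feeder satisfies $f_j\ge n_j$**.

*Frozen case.* Suppose that some letter of $C$ occurs in $w$.

If $T=0$, the first such occurrence is of an attribute $k$ with $\ell_k\le a_k=0$. It must be preceded by a reset of $k$, and that reset is a feeder. Likewise, if $H=0$, the last such occurrence is of an attribute with $\ell_k\le b_k=0$, and must be followed by a feeder.

So $w$ has at least $\sigma$ feeder positions, which gives $N\ge\sigma$, a contradiction. Hence $n_k=0$ throughout $C$, and the claim applies to every call.

*Cut case.* We first show that

$$n_{k_i}\ge1\quad\Longrightarrow\quad n_{k_i}\le n_{k_{i-1}}+\delta_i.\tag{2}$$

The word has at most $n_{k_{i-1}}+\rho_{k_i}$ resets of $k_i$. If it has at least one, then (2) follows from Proposition 2(a) and $h_{k_i}=1$. If it has none, then $1\le n_{k_i}\le\ell_{k_i}\le1$. In that case $a_{k_i}=b_{k_i}=1$, so $\delta_i\ge1$ and (2) again holds.

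Write $P_i=\delta_1+\dots+\delta_i$ for $1\le i\le L$. Since $a_k,b_k\in\{0,1\}$ on $C$, we have $P_L=T+H+R-|C|<0$. For $1\le t\le L$, the choice of $c$ gives

$$\delta_{c-t+1}+\dots+\delta_c=\begin{cases}P_c-P_{c-t}&\text{if }t<c,\\ P_L+P_c-P_{L+c-t}&\text{if }t\ge c\end{cases}\quad\le0.\tag{3}$$

Suppose $n_{k_c}\ge1$. If all $n_{k_i}$ are positive, summing (2) around the cycle gives $0\le P_L$, a contradiction. Otherwise let $t\ge1$ be least with $n_{k_{c-t}}=0$. Summing (2) for $i=c-t+1,\dots,c$ and using (3) gives $n_{k_c}\le0$, again a contradiction.

Hence $n_{k_c}=0$. At each call, the only possible unhandled in-neighbor is $k_c$, so (i) holds. Condition (ii) also holds at each call, and the claim completes the proof. □

**Theorem 5** [Depth for Acyclic Importance].

*Proof.* Let $U\succ_d^+V$. Then $U\ne V$ by Theorem 1, and the algorithm accepts by Theorem 4. All components are singletons, so the soundness proof builds an admissible word of length

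$$\sum_kf_k\le\sum_k\mu_k=\binom m2.$$

If this word is empty, one step suffices. This proves the upper bound.

For sharpness, let the only arcs be $k\rhd k+1$ for $1\le k<m$. Let $D_1=\{0,\dots,m-1\}$ and let the other domains be $\{0,1\}$, with larger values preferred. Take

$$U=(m-1,0,\dots,0),\qquad V=(0,1,\dots,1).$$

Then $\phi_k(U)-\phi_k(V)=m-k\ge0$, so $U\succ_d^+V$ by Theorem 3.

For $k\ge2$ we have $F_k(0)=-\infty$, and $F_k(r)=r-1$ for $r\ge1$. By Proposition 2(a), every admissible word satisfies $n_{k-1}\ge n_k+1$. Hence $n_k\ge m-k$ for all $k$, and the word has length at least $\binom m2$. □
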